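# Radial Leakage: When Row-Norm Control Fails to Control the Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Muown splits a weight matrix into row magnitudes and a direction matrix, and applies Muon to a direction gradient with no radial component. We ask whether this split survives orthogonalization, and show that it does not. For gradients of low effective rank, a constant fraction of the direction step is radial, and this part *ascends* the magnitude gradient. On a class of problems that includes single-example logistic regression from an orthogonal initialization, the stored direction matrix therefore contracts toward zero along a straight line. The spectral norm of the weight grows at least like $1/(1-\eta t)$ although all row norms stay bounded, while under Muon it is at most $1+\eta t$. For randomly oriented gradients, we compute the radial component to leading order and locate two transitions for power-law spectra. We also determine the exact cost of removing it. A tangent step on an $n\times n$ layer can agree with Muon on all but the $(3\pi n/8)^{2/3}$ weakest singular directions, and this number is asymptotically sharp.

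## 1 Introduction

Muon [Jordan et al., 2024] replaces the gradient of a weight matrix by its polar factor. Each update has spectral norm $\eta$, so the spectral norm of the weight grows at most linearly. Even this drift matters at scale. Lion et al. [2026] factor the spectral norm into the largest row norm and a row-coherence term, and find empirically that the first factor causes the drift. Their optimizer, Muown, trains the row magnitudes separately and runs Muon on an unnormalized direction matrix $R$.

The design divides the work between two optimizers, one that rescales the rows and one that rotates them. For gradients this division is exact, since each row of the direction gradient is orthogonal to the same row of $R$. Orthogonalization, however, mixes the rows. We therefore ask: *how much of Muown's direction step is radial, and does it matter?*

The answer comes from the projection itself. Removing the radial part of each row subtracts a small matrix of high rank. If the gradient has few significant singular values, this matrix supplies all the others, and orthogonalization raises them to one. The removed component returns with the opposite sign and a much larger size. We call this *radial leakage*.

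### 1.1 Contribution

- We give a deterministic lower bound on the leak in terms of the row coherence (Proposition 1). We then show that the leak can blow up the spectral norm within $1/\eta$ steps, with any momentum and with bounded row norms (Theorem 1).
- For arbitrary weights of small coherence and randomly oriented gradients, we find the leading term of the leak (Theorem 2). For singular values $j^{-\alpha}$, its energy is bounded if $\alpha<1/2$, of order $n^{2\alpha-1}$ if $1/2<\alpha<1$, and of order $n$ if $\alpha>1$. Without the projection it is at most $1$.
- In the same model, we find the sharp number of singular directions that an exactly tangent step must give up, for all layer shapes of bounded aspect ratio (Theorem 3).

Section 2 reviews earlier work. Section 3 contains the deterministic results and Section 4 the average-case results. Proofs are in Appendix A.

## 2 Related Work

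**Norm Dynamics.** Under gradient descent, the stored norm of a normalized weight can only grow [Salimans and Kingma, 2016], which anneals the effective step size [Arora et al., 2019]. J. Li [2026] studies norm growth under Muon for scale-invariant losses. Closest to our question, Hübler et al. [2026] explain Muown's stability by the growth of its stored row norms. They note that the orthogonalized step has a residual radial part, treat that part as negligible, and prove convergence for an idealized method with tangent steps.

**Constrained Spectral Descent.** Exact tangent steps can be computed by an inner optimization [Bernstein, 2025]. Yang and Lai [2026] prove convergence for the cheaper scheme that projects and then orthogonalizes. For low-rank adapters, Andriianov et al. [2026] bound the quality of such a step in terms of its normal residual. AdamP [Heo et al., 2021] and MuonGS [Glentis et al., 2026] remove a radial component after preconditioning.

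**Convex Phase Transitions.** The feasibility problem in Theorem 3 is a spectral-norm relative of ellipsoid fitting [Saunderson et al., 2012], whose threshold was recently established [Misiakiewicz and Wen, 2026; de la Cerda et al., 2026]. Our threshold agrees with the value suggested by the theory of Gaussian measurements [Amelunxen et al., 2014]. That theory does not apply here, because our constraints have rank one and are fixed by the weight.

To our knowledge, none of these works determines the size or sign of Muown's radial component, or its effect on the spectral norm.

## 3 Radial Leakage

**Notation.** For $X\in\mathbb R^{m\times n}$, let $X_i$ be its $i$-th row, $\nu=\min\{m,n\}$ and $|X|=(X^\top X)^{1/2}$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_{S_1}$ for the spectral, Frobenius and nuclear norms, and $\odot$ for the entrywise product. By $\operatorname{polar}(X)$ we mean any maximizer of $\langle X,\cdot\rangle$ on the spectral unit ball. Every choice satisfies $\operatorname{polar}(X)|X|=X$.

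For $D$ with unit rows, set
$$\lambda=\|D\|^2,\qquad \operatorname{rad}(X)=\operatorname{diag}(XD^\top),\qquad \operatorname{Proj}_D(X)=X-\operatorname{Diag}(\operatorname{rad}X)\,D .$$
Here $\lambda$ is the coherence factor of Lion et al. at equal row magnitudes. Note that $\|\operatorname{rad}X\|_2\le\|X\|_F$.

### 3.1 Motivation

Muown writes $W=\operatorname{Diag}(g)D$, where $D=\operatorname{Diag}(1/r)R$ and $r$ is the vector of row norms of $R$. We absorb its shape factor into $\eta$ and use no weight decay. Without momentum, its direction update is
$$R^+=R+\eta O,\qquad O=-\operatorname{polar}(\operatorname{Proj}_D G),\qquad G=\operatorname{Diag}(g/r)\nabla\mathcal L(W).\tag{1}$$
The vector $a=\operatorname{rad}G=(g/r)\odot\nabla_g\mathcal L$ is the rescaled magnitude gradient. To first order, $r$ changes by $\eta\operatorname{rad}O$. We call a step *tangent* if $\operatorname{rad}O=0$.

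**Proposition 1 (Radial Ascent).** *Let $G$ have singular values $\sigma_1\ge\dots\ge\sigma_\nu$. For every $D$ and every $k\le\nu$, the step (1) satisfies*
$$\langle a,\operatorname{rad}O\rangle\ \ge\ \frac{\|a\|_1}{\sqrt\lambda}-3k\sqrt\lambda\,\|a\|_\infty-2\sum_{j>k}\sigma_j .$$

No step in the spectral unit ball can exceed $\|a\|_1$ on the left. Suppose that $G$ is nearly of low rank, $a$ is spread over many rows and $\lambda$ is bounded. Then the direction step is within a constant factor of steepest *ascent* on the magnitude gradient. On average, the rows that the loss wants to lengthen have their stored norms shortened.

**An Exact Example.** Let $W_0=R_0=I_n$, $\Pi=\mathbf 1\mathbf 1^\top/n$ and $\mathcal L(W)=-\langle\Pi,W\rangle$, and freeze $g=\mathbf 1$. If $R=s\Pi+x(I-\Pi)$ with $s,x>0$, then $-\nabla_R\mathcal L$ is a positive multiple of
$$\Pi-\frac{s}{s^2+(n-1)x^2}\,R .$$
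This matrix is positive on $\mathbf 1$ and negative on $\mathbf 1^\perp$, so $O=2\Pi-I$. Hence, for $\eta t\le1$,
$$R_t=(1+\eta t)\Pi+(1-\eta t)(I-\Pi),\qquad \|W_t\|=\frac{\sqrt n\,(1+\eta t)}{\sqrt{(1+\eta t)^2+(n-1)(1-\eta t)^2}} .$$
At $\eta t=1$ the weight has unit rows, rank one and spectral norm $\sqrt n$. Muon has spectral norm $2$ at that time.

At $t=0$, the projection alone raises the effective rank of the gradient from $1$ to $2\sqrt{n-1}$. A higher effective rank, as reported by Lion et al., therefore need not reflect additional information about the loss.

### 3.2 Spectral Blow-Up

The example does not depend on its symmetry. We now allow momentum,
$$R_{t+1}=R_t-\eta\operatorname{polar}\Big(\sum_{s\le t}w_{t,s}\nabla_R\mathcal L(W_s)\Big),\tag{2}$$
with arbitrary weights $w_{t,s}\ge0$ such that $\sum_sw_{t,s}=1$. Up to an irrelevant scale, this covers heavy-ball and Nesterov momentum.

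**Theorem 1 (Spectral Blow-Up with Bounded Row Norms).** *For every $K\ge1$ there are $c,C,m_0>0$ with the following property. Let $m_0\le m\le n$ and $0<\eta\le1$, and let $W_0=R_0$ have orthonormal rows. Suppose that $\nabla\mathcal L(W_t)=-u_tv^\top$ for a fixed unit vector $v$. Suppose also that, for some signs $\zeta_i$, the numbers*
$$\zeta_i\sqrt m\,(W_0v)_i,\qquad \zeta_iu_{t,i},\qquad g_{t,i}$$
*lie in $[1/K,K]$ for all $i$ and all $t\le1/\eta$. Then, for every $t\le1/\eta$ with $1-\eta t+\eta\ge m^{-c}$, the iterates (2) satisfy*
$$\|R_t-(1-\eta t)W_0\|_F\le\varepsilon_t:=\Big(\frac2{1-\eta t+\eta}\Big)^{C},\qquad \|W_t\|\ge\frac1{2K^2\,(1-\eta t+\varepsilon_t/\sqrt m)} .$$
*In particular,*
$$\max_{t\le1/\eta}\|W_t\|\ge\frac{\min\{1/\eta,\,m^c\}}{4K^2}.$$
*If $T=1/\eta$ is a fixed integer, then $\|W_T\|=\Theta(\sqrt m)$ as $m\to\infty$.*

The hypothesis says that every neuron is asked to strengthen its present response to one input. It holds for the logistic loss $\sum_i\log(1+e^{-\zeta_i(Wv)_i})$ when the initial margins are positive and of order $m^{-1/2}$. The magnitudes may be frozen, or updated by sign steps of size at most $\eta/2$. The order $\sqrt m$ is the largest that bounded row norms permit.

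Over the same period, Muon satisfies $\|W_t\|\le2$. Moreover, if the steps in (2) were tangent, then $r_{t,i}\ge1$ by Pythagoras, and so $\|W_t\|\le K\|R_t\|\le2K$. The blow-up is thus caused by the leak, and it takes place in the coherence factor.

The growth is in a direction that the loss favors, so Theorem 1 does not assert that the loss diverges. It is also consistent with the convergence theorems of Lion et al., which assume smoothness in $(g,R)$ along the trajectory.

The proof rests on a perturbation bound for polar factors in which a low-rank term enters only through its rank, however large its norm.

## 4 Average-Case Analysis

We next consider full-rank gradients and general weights.

**Assumption 1.** *We have $m\asymp n\to\infty$. The matrix $D$ is deterministic, with unit rows and $\lambda=n^{o(1)}$. The gradient is $G=U\Sigma V^\top$, where the singular values are deterministic and $U,V$ are independent Haar orthogonal matrices.*

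**Size of the Leak.** Let $P=\operatorname{polar}(G)$, so that $-P$ is Muon's step. Its radial energy is $\mathbb E\|\operatorname{rad}P\|_2^2=\nu/n\le1$, out of a total energy $\|P\|_F^2=\nu$. Define
$$\theta=\frac{\|G\|_F}{\sqrt n\,\sigma_\nu},\qquad \chi=\frac1{mn}\Big(\sum_{j\ne l}\frac1{\sigma_j+\sigma_l}+|m-n|\sum_j\frac1{\sigma_j}\Big).$$

**Theorem 2 (Leading Term of the Leak).** *Under Assumption 1, suppose that $\theta\le n^{1/2-\delta}$ for a fixed $\delta\in(0,1/2)$. Then the step (1) satisfies*
$$\operatorname{rad}O=\chi a-\operatorname{rad}P+e,\qquad (\mathbb E\|e\|_2^2)^{1/2}\le n^{-\delta+o(1)}\,\theta,$$
*and $\mathbb E\|\chi a-\operatorname{rad}P\|_2^2=\frac1n\sum_j(\chi\sigma_j-1)^2$.*

The projection thus adds gradient ascent on the stored norms, with learning rate $\eta\chi$. For a square gradient with a flat spectrum, this halves Muon's radial component. For decaying spectra it overcorrects.

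**Corollary 1 (Power-Law Spectra).** *Under Assumption 1, let $\lambda=\mathcal O(1)$ and $\sigma_j=j^{-\alpha}$. Then*
$$\mathbb E\|\operatorname{rad}O\|_2^2=\begin{cases}\mathcal O(1),&0\le\alpha<1/2,\\ \Theta(n^{2\alpha-1}),&1/2<\alpha<1,\\ \Theta(n),&\alpha>1.\end{cases}$$

For $\alpha>1$, removing the radial part of the gradient multiplies the radial energy of the step by a factor of order $n$.

**Cost of Exact Tangency.** How much of Muon's step can a tangent step keep? Let $U_1,V_1$ hold the first $k$ columns of $U,V$. Call $k$ *attainable* if some $O$ satisfies
$$\|O\|\le1,\qquad \operatorname{rad}O=0,\qquad OV_1=-U_1 .$$
Let $N(p,q)$ be the expected nuclear norm of a standard Gaussian $p\times q$ matrix.

**Theorem 3 (Sharp Threshold for Tangent Steps).** *Under Assumption 1, let $s_k=N(m-k,n-k)/\sqrt{m\nu}$. The probability that $k$ is attainable tends to $1$ if $\liminf s_k>1$, and to $0$ if $\limsup s_k<1$. In particular, the number of weakest directions that must be given up is*
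$$(1+o_P(1))\Big(\frac{3\pi n}8\Big)^{2/3}\quad\text{if }m=n,\qquad\quad (1+o_P(1))\sqrt{\frac{m\nu}{|m-n|}}\quad\text{if }|m-n|\gg n^{2/3}.$$

The threshold depends neither on the weight nor on the spectrum. The resulting step keeps at least a fraction $1-2(\nu-k)/\nu$ of Muon's first-order decrease.

If exact agreement with Muon is not required, one can instead project after orthogonalizing. In this model, $\operatorname{Proj}_DP$ has spectral norm at most $1+n^{-1/2+o(1)}$ with high probability, by (5) below.

In the proof, we fit the $m$ radial constraints using only the weak singular directions. An explicit approximate solution matches the dual lower bound, and a few reserved directions remove the remaining error.

## 5 Conclusion

Muown decouples magnitude from direction in the gradient, but its step couples them again. The coupling has a definite sign, grows with the decay of the gradient spectrum, and can drive the spectral norm to the largest order that the row norms allow. For randomly oriented gradients it can be removed at a vanishing relative cost.

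**Limitations and Future Work.** We analyze exact polar factors. A fixed number of Newton–Schulz iterations amplifies small singular values by a bounded factor, which should weaken the effect in very wide layers. Theorem 1 assumes orthonormal initial rows and a persistent rank-one gradient. Section 4 treats a single step, with singular vectors independent of the weight. We ran no experiments and do not claim that blow-up occurs in language-model training. Measuring the correlation between $\operatorname{rad}O$ and $a$ during training would test the mechanism directly.

## A Proofs

### A.1 Proposition 1

Let $E=\operatorname{Diag}(a)D$ and let $G_k=U_1\Sigma_kV_1^\top$ be the rank-$k$ truncation of $G$. Since $\langle E-G,O\rangle=\|G-E\|_{S_1}$,
$$\langle a,\operatorname{rad}O\rangle=\langle E,O\rangle\ge\|G-E\|_{S_1}-\|G\|_{S_1}\ge\|G_k-E\|_{S_1}-\|G_k\|_{S_1}-2\sum_{j>k}\sigma_j .$$
Let $U_2,V_2$ complete $U_1,V_1$ to orthogonal matrices. Discarding off-diagonal blocks does not increase the nuclear norm, so
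$$\|G_k-E\|_{S_1}\ge\|\Sigma_k-U_1^\top EV_1\|_{S_1}+\|U_2^\top EV_2\|_{S_1}\ge\big(\|G_k\|_{S_1}-k\|E\|\big)+\big(\|E\|_{S_1}-2k\|E\|\big).$$
Finally, $\|E\|\le\sqrt\lambda\|a\|_\infty$ and $\sqrt\lambda\|E\|_{S_1}\ge\langle E,\operatorname{Diag}(\operatorname{sgn}a)D\rangle=\|a\|_1$. ∎

### A.2 Spectral Blow-Up (Theorem 1)

We first collect three perturbation bounds. Part (a) is a form of the bound of R.-C. Li [1995]. Part (b) is related to the relative bounds of R.-C. Li [1997].

**Lemma 1.**

*(a) If $\sigma_\nu(X)>0$, then $\|\operatorname{polar}X'-\operatorname{polar}X\|_F\le2\|X'-X\|_F/\sigma_\nu(X)$ for every $X'$.*

*(b) Let $Q$ have orthonormal rows and let $\Lambda$ be positive diagonal with condition number $\kappa$. If $H-\Lambda(Q+F)$ has rank at most $k$, then*
$$\|\operatorname{polar}H-Q\|_F\le4\sqrt\kappa\,(\|F\|_F+\sqrt k).$$

*(c) If $H=hv^\top-Y$ with $h\neq0$ and $\|v\|_2=1$, then $\big\|\operatorname{polar}(H)v-h/\|h\|_2\big\|_2\le4\|Y\|/\|h\|_2$.*

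*Proof.* (a) After transposing and rotating, we may assume $X=\operatorname{Diag}(\sigma)Q$, where $Q$ has orthonormal rows. The rows of $Q'=\operatorname{polar}X'$ have norm at most one, and $\langle X',Q-Q'\rangle\le0$. Hence
$$\tfrac{\sigma_\nu}2\|Q-Q'\|_F^2\le\langle X,Q-Q'\rangle\le\langle X-X',Q-Q'\rangle ,$$
and Cauchy–Schwarz gives the claim.

(b) Rescale so that the entries of $\Lambda$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $\Pi_X$ be the orthogonal projection onto the $m$-dimensional row space of $[X,\,I]$. Its off-diagonal block is $f(X)=(I+XX^\top)^{-1}X$. Therefore
$$\|f(X)-f(X')\|_F\le\tfrac1{\sqrt2}\|\Pi_X-\Pi_{X'}\|_F=\|\Pi_X(I-\Pi_{X'})\|_F .$$

Take $X=\Lambda Q$ and $X'=\Lambda(Q+F)$. The rows of $(I+\Lambda^2)^{-1/2}[X,\,I]$ are an orthonormal basis of the first space. This matrix is within $\|F\|_F$ of $(I+\Lambda^2)^{-1/2}[X',\,I]$, whose rows lie in the second space. Thus $\|f(X)-f(X')\|_F\le\|F\|_F$. The spaces of $X'$ and $H$ share at least $m-k$ dimensions, so $\|f(X')-f(H)\|_F\le\sqrt k$.

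The matrix $f(H)$ has the same polar factors as $H$. The matrix $f(X)$ has polar factor $Q$ and least singular value at least $1/(2\sqrt\kappa)$. Now apply (a).

(c) Let $\sigma=\|h\|_2$. We may assume $\|Y\|\le\sigma$. The vector
$$(|H|+\sigma I)(|H|-\sigma I)v=(H^\top H-\sigma^2I)v$$
has norm at most $3\sigma\|Y\|$, so $\||H|v-\sigma v\|_2\le3\|Y\|$. Multiply by $\operatorname{polar}H$ and use $\|Hv-h\|_2\le\|Y\|$. ∎

*Proof of Theorem 1.* Implied constants depend only on $K$. By flipping rows, assume that all $\zeta_i=1$. Write $Q=W_0$, $\rho_t=1-\eta t$ and $x_t=R_tv$, and set
$$h_{s,i}=\frac{g_{s,i}u_{s,i}}{r_{s,i}},\qquad \mu_{s,i}=\frac{h_{s,i}x_{s,i}}{r_{s,i}^2}.$$
Then $-\nabla_R\mathcal L(W_s)=h_sv^\top-\operatorname{Diag}(\mu_s)R_s$. Thus $R_{t+1}=R_t+\eta O_t$, where
$$O_t=\operatorname{polar}(\bar h_tv^\top-Y_t),\qquad \bar h_t=\sum_sw_{t,s}h_s,\qquad Y_t=\sum_sw_{t,s}\operatorname{Diag}(\mu_s)R_s .$$
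Since $\|O_s\|\le1$, we have $\rho_s\le r_{s,i}\le\|R_s\|\le2$ for $s\le1/\eta$.

In Steps 1 and 2, fix $t$ with $\eta(t+1)\le1$ and $\rho_t\ge m^{-1/10}$.

**Step 1: The responses stay positive.** We claim that for all $s\le t+1$ and all $i$,
$$\Big|x_{s,i}-x_{0,i}-\eta\sum_{j<s}\frac{\bar h_{j,i}}{\|\bar h_j\|_2}\Big|\le\frac1{2K\sqrt m}.\tag{3}$$
For $j\le t$ we have $1\lesssim h_{j,i}\lesssim1/\rho_t$. Hence $\|\bar h_j\|_2\gtrsim\sqrt m$ and $0<\bar h_{j,i}/\|\bar h_j\|_2\lesssim1/(\rho_t\sqrt m)$.

Suppose that (3) holds up to some $s\le t$. For $j\le s$ it gives $0<x_{j,i}\lesssim1/(\rho_t\sqrt m)$, and so
$$\|Y_j\|/\|\bar h_j\|_2\lesssim\rho_t^{-4}m^{-1}\le m^{-3/5}.$$
By Lemma 1(c), the left side of (3) at $s+1$ is $\mathcal O(m^{-3/5})$. For $m\ge m_0$ this proves the claim. In particular,
$$x_{s,i}\ge\frac1{2K\sqrt m}\qquad(s\le t+1),\tag{4}$$
so no row of $R_s$ vanishes.

**Step 2: The step is close to $-Q$.** Let $e_{t,i}=\eta\sum_{s<t}\|(O_s+Q)_i\|_2$ and $b_t=\|e_t\|_2$. Then $\|(R_s-\rho_sQ)_i\|_2\le e_{t,i}$ for all $s\le t$.

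Suppose that $b_t\le\rho_t\sqrt m/2$. Call row $i$ *good* if $e_{t,i}\le\rho_t$. At most $b_t^2/\rho_t^2\le m/4$ rows are not good.

For a good row and $s\le t$, we have $\rho_s\le r_{s,i}\le2\rho_s$, so $h_{s,i}\asymp1/\rho_s$. The entries of $\bar h_s$ on good rows are therefore comparable, which gives $\bar h_{s,i}/\|\bar h_s\|_2\lesssim m^{-1/2}$. By (3) and (4), $x_{s,i}\asymp m^{-1/2}$, and hence $\mu_{s,i}\asymp m^{-1/2}\rho_s^{-3}$.

It follows that the numbers $\Lambda_i=\sum_sw_{t,s}\mu_{s,i}\rho_s$ are positive and comparable over good rows. On these rows,
$$(Y_t)_i=\Lambda_i(Q_i+F_i),\qquad\|F_i\|_2\le e_{t,i}/\rho_t .$$
On the other rows, set $F_i=0$ and give $\Lambda_i$ the value of some good row. Then $Y_t-\bar h_tv^\top$ differs from $\Lambda(Q+F)$ by a matrix of rank at most $1+b_t^2/\rho_t^2$.

Lemma 1(b) gives $\|O_t+Q\|_F\le C(1+b_t)/\rho_t$ for some $C=C(K)\ge1$. Consequently,
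$$1+b_{t+1}\le(1+b_t)(1+C\eta/\rho_t)\le(1+b_t)(\rho_{t-1}/\rho_t)^C .$$

**Step 3: Induction.** Set $c=1/(4C+8)$. As long as $\rho_t\ge m^{-c}$, we claim that $1+b_{t+1}\le(2/\rho_t)^C$. Indeed, the bound at the previous index gives $b_t\le2^Cm^{1/4}\le\rho_t\sqrt m/2$ for $m\ge m_0$. So Step 2 applies, and the product telescopes from $b_0=0$ and $\rho_{-1}\le2$. This proves the bound on $R_t$.

By (4) and Cauchy–Schwarz,
$$\|W_tv\|_2^2\ge\frac1{4K^4m}\sum_ir_{t,i}^{-2}\ge\frac m{4K^4\|R_t\|_F^2}.$$
Since $\|R_t\|_F\le\rho_t\sqrt m+\varepsilon_t$, the bound on $W_t$ follows.

The last admissible $t$ has $\rho_t<\max\{\eta,m^{-c}\}$ and $\varepsilon_t/\sqrt m\le m^{-c}$, which gives the bound on the maximum. If $T=1/\eta$ is fixed, then $t=T$ is admissible for large $m$, with $\rho_T=0$ and $\varepsilon_T=(2T)^C$. The matching upper bound is $\|W_T\|\le K\sqrt m$. ∎

### A.3 Size of the Leak (Theorem 2 and Corollary 1)

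For fixed $X$, each coordinate of $z=\operatorname{rad}(UXV^\top)$ has the law of $u^\top Xv$, with $u,v$ independent uniform unit vectors. Applying the sub-Gaussian moment bound on each sphere gives
$$\mathbb Ez_i^2=\frac{\|X\|_F^2}{mn},\qquad \|z_i\|_{L^p}\le Cp\,\frac{\|X\|_F}{\sqrt{mn}}\quad(p\ge2).\tag{5}$$
The first identity, applied to $\chi G-P$, proves the last claim of Theorem 2.

Let $\omega=\|G\|_F/\sqrt n$. By (5), the $L^4$ norms of $\|a\|_2$ and $\|a\|_\infty$ are $\mathcal O(\omega)$ and $\mathcal O(\omega\log n/\sqrt n)$.

**Step 1: Linearization.** Let $\mathcal D$ be the derivative of the polar map at $G$. In the singular bases of $G$ it is the standard map
$$(\mathcal D_0X)_{jl}=\frac{X_{jl}-X_{lj}}{\sigma_j+\sigma_l}\quad(j,l\le\nu),\qquad(\mathcal D_0X)_{jl}=\frac{X_{jl}}{\sigma_{\min\{j,l\}}}\quad\text{otherwise}.$$
Its trace is $mn\chi$. We claim that $\mathcal D$ has norm $\mathcal O(1/\sigma_\nu)$ for both the spectral and the Frobenius norm, and that
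$$\|\operatorname{polar}(G-E)-P+\mathcal DE\|_F\le C\|E\|\,\|E\|_F/\sigma_\nu^2 .\tag{6}$$

Suppose first that $\|E\|\le\sigma_\nu/4$. The polar factor of $X\in\{G,G-E\}$ is twice the off-diagonal block of the spectral projection of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ onto $(\sigma_\nu/2,\infty)$. The difference of the two projections is an integral of the difference of resolvents along $\sigma_\nu/2+i\mathbb R$. At height $t$, both resolvents have norm $\mathcal O(1/(\sigma_\nu+|t|))$. Applying the resolvent identity twice gives the bounds on $\mathcal D$ and (6).

If $\|E\|>\sigma_\nu/4$, then (6) follows from Lemma 1(a) and the bound on $\mathcal D$.

Write $X_\mu=\operatorname{Diag}(\mu)D$ and $L\mu=\operatorname{rad}(\mathcal DX_\mu)$. Taking $E=X_a$ in (6) shows that $\operatorname{rad}O=La-\operatorname{rad}P$, up to an error of $L^2$ norm at most $n^{-1/2+o(1)}\theta^2\le n^{-\delta+o(1)}\theta$.

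**Step 2: $L$ is close to $\chi I$.** Fix $\|y\|_2\le1$ and $\|\mu\|_\infty\le1$, and consider
$$\langle y,L\mu\rangle=\langle U^\top X_yV,\ \mathcal D_0(U^\top X_\mu V)\rangle .$$
On each connected component of the product of the two orthogonal groups, the second moments of Haar measure show that its mean is
$$\frac{\operatorname{tr}\mathcal D_0}{mn}\langle X_y,X_\mu\rangle=\chi\langle y,\mu\rangle .$$

We have $\|X_y\|_F\le1$ and $\|X_\mu\|\le\sqrt\lambda$. The function is therefore $\ell$-Lipschitz in $(U,V)$ for the Frobenius metric, with $\ell=\mathcal O(\sqrt\lambda/\sigma_\nu)$. Here we use the spectral bound on $\mathcal D_0$ when varying the first argument of the inner product, and the Frobenius bound when varying the second.

On each component, such a function deviates from its mean by $t\ell$ with probability at most $2e^{-cnt^2}$ [Meckes, 2019, Chapter 5]. Take a union bound over $\mu\in\{\pm1\}^m$ and over a $\frac12$-net of $5^m$ unit vectors $y$. It follows that
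$$\sup_{\|\mu\|_\infty\le1}\|(L-\chi I)\mu\|_2$$
has $L^4$ norm $\mathcal O(\ell)$. Hence $\|La-\chi a\|_2$ has $L^2$ norm at most $n^{-1/2+o(1)}\theta$. This proves Theorem 2. ∎

*Proof of Corollary 1.* We have $\chi\asymp n^\alpha\asymp1/\sigma_\nu$, and $\big(\frac1n\sum_j(\chi\sigma_j-1)^2\big)^{1/2}$ is within $1$ of $\chi\omega\asymp\theta$. For $\alpha<1/2$ we have $\theta\asymp1$, and for $1/2<\alpha<1$ we have $\theta\asymp n^{\alpha-1/2}$. Theorem 2 gives both cases.

For $\alpha>1$ we have $\omega\asymp n^{-1/2}$, and (5) with Hölder's inequality gives $\mathbb E\|a\|_1\gtrsim1$. Proposition 1 with $k=\lceil\sqrt n\rceil$ yields $\mathbb E\langle a,\operatorname{rad}O\rangle\gtrsim1$. By Cauchy–Schwarz, $\mathbb E\|\operatorname{rad}O\|_2^2\gtrsim\omega^{-2}\asymp n$. The upper bound follows from $\|O\|_F^2\le\nu$. ∎

### A.4 Exact Tangency (Theorem 3)

Throughout, $\Gamma$ is a standard Gaussian matrix, $\xi$ a standard Gaussian vector and $\epsilon$ a vector of independent signs. "With high probability" means with probability $1-o(1)$. We use the following known facts.

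**(F1)** [Gordon, 1985, with Gaussian concentration] If $\Gamma$ has $q$ columns, then $\mathbb E\|X\Gamma\|\le\|X\|_F+\sqrt q\|X\|$. With probability at least $1-2e^{-q}$, we have $\|X\Gamma w\|_2=\|X\|_F+\mathcal O(\sqrt q\|X\|)$ for all unit $w$.

**(F2)** For $1\le p\le q$ we have $N(p,q)\asymp p\sqrt q$, and $N(p,q)\sim p\sqrt q$ if $p/q\to0$. The quarter-circle law gives $N(p,p)\sim\frac8{3\pi}p^{3/2}$.

**(F3)** If $\Gamma$ is $m\times p$ with $p\le m$, then $A=\operatorname{polar}\Gamma$ is a Haar frame independent of $|\Gamma|$. Hence $\mathbb E[\Gamma\mid A]=\frac{N(m,p)}pA$ and $\mathbb E[\Gamma\Gamma^\top\mid A]=mAA^\top$.

**(F4)** [Levina and Vershynin, 2012, Theorem 2.1] If $\Gamma$ is $m\times p$ and $M$ is symmetric, then
$$\mathbb E\|(\tfrac1p\Gamma\Gamma^\top-I)\odot M\|\le C\log^3(2m)\Big(\frac{\max_i\|M_i\|_2}{\sqrt p}+\frac{\|M\|}p\Big).$$

**(F5)** [Chatterjee and Meckes, 2008] Let $\Theta$ be a Haar orthogonal $k\times k$ matrix and let $F_1,\dots,F_m$ be Frobenius-orthonormal. Then $(\sqrt k\langle F_j,\Theta\rangle)_j$ is within Wasserstein-1 distance $\sqrt2\,m/(k-1)$ of $\xi$.

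**(F6)** (Contraction principles) For a seminorm $\psi$ on $\mathbb R^m$ and $M\in\mathbb R^{m\times m}$,
$$\mathbb E\,\psi(M(\epsilon\odot y))\le\sqrt{\pi/2}\;\|M\|\,\|y\|_\infty\,\mathbb E\,\psi(\xi).$$

The two formulas in Theorem 3 follow from its general statement and (F2).

**Reduction.** Attainability of $k$ implies that of $k-1$. By (F2), $s_0\to\infty$, $s_{\nu-1}\to0$, and consecutive values in between have bounded ratio. We may therefore assume $s_k\asymp1$.

Put $p=m-k$, $q=n-k$, $N=N(p,q)$, $d=\min\{p,q\}$ and $\bar d=\max\{p,q\}$. Then $d\sqrt{\bar d}\asymp N\asymp n$, so
$$\sqrt n\lesssim d\lesssim n^{2/3},\qquad pq\gtrsim n^{4/3},\qquad k\sim\nu .$$

Write $U=[U_1,A]$, $V=[V_1,V_2]$ and $B=DV_2$. Define
$$\mathcal A(Z)=\operatorname{diag}(AZB^\top),\qquad\mathcal A^*y=A^\top\operatorname{Diag}(y)B,\qquad\phi(y)=\inf\{\|Z\|:\mathcal A(Z)=y\}.$$
The contractions with $OV_1=-U_1$ are the matrices $-U_1V_1^\top+AZV_2^\top$ with $\|Z\|\le1$. So $k$ is attainable exactly when $\phi(z)\le1$, where $z=\operatorname{rad}(U_1V_1^\top)$. We show that $s_k\phi(z)\to1$ in probability.

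**Step 1: Two estimates.** Let $S=\mathcal A\mathcal A^*=AA^\top\odot BB^\top$ and $\tau=pq/(mn)$. With high probability,
$$\|B_i\|_2^2=\frac qn\big(1+\mathcal O(\sqrt{\log n/q})\big)\quad\text{for all }i.$$
Also $\|BB^\top\|\le\lambda$ and $\|(BB^\top)_i\|_2\le\sqrt\lambda\|B_i\|_2$. For such $B$, Jensen's inequality with (F3) and (F4) gives
$$\mathbb E_A\big\|(AA^\top-\tfrac pmI)\odot BB^\top\big\|\le C\tau\log^3(2m)\Big(\sqrt{\frac{\lambda n}{pq}}+\frac{\lambda n}{pq}\Big)\le\tau\, n^{-1/6+o(1)} .$$
Thus, with high probability,
$$\|S/\tau-I\|\le n^{-1/7}.\tag{7}$$
On this event $\phi$ is a norm, and $\phi(y)\le\|\mathcal A^*S^{-1}y\|_F\le\sqrt{2/\tau}\,\|y\|_2$.

Next, apply Jensen's inequality, (F3) and (F1) to whichever of $A,V_2$ has $d$ columns, and then average over the other. For fixed $y$ this gives
$$\mathbb E\|\mathcal A^*y\|\le(1+o(1))\sqrt{\frac{\bar d}{mn}}\,\|y\|_2+C\sqrt{\frac{\lambda d}n}\,\|y\|_\infty,\qquad\text{hence}\qquad\mathbb E\|\mathcal A^*\xi\|\le n^{o(1)}\sqrt{\bar d/n}.\tag{8}$$
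The same proofs give (7) and (8) when $p$ is replaced by $p_2=\lceil p/\log n\rceil$, with $\tau$ changed accordingly.

**Step 2: Fixed targets.** Let $y$ be deterministic with $\|y\|_2^2=m$ and $\|y\|_\infty\le\log n$. We claim that, uniformly over such $y$,
$$\phi(y)=(1+o_P(1))\,m\sqrt n/N .\tag{9}$$
Duality gives $\phi(y)\ge m/\|\mathcal A^*y\|_{S_1}$. Flipping rows of $A$ preserves its law, so $\phi(y)$ and $\phi(\epsilon\odot y)$ have the same law given $B$.

*Case $\bar d>n^{5/6}$.* Here $d/\bar d\lesssim n^{-1/4}$ and $N\sim d\sqrt{\bar d}$. On the event (7),
$$\|\mathcal A^*y\|_{S_1}\le\sqrt{d\,y^\top Sy}\sim N/\sqrt n ,$$
which gives the lower bound in (9). For $y'=\epsilon\odot y$,
$$\phi(y')\le\tau^{-1}\|\mathcal A^*y'\|+\tau^{-1}\|\mathcal A^*(\tau S^{-1}-I)y'\| .$$
By (8) and (F6), the expectation of the right side over the event (7) is at most
$$(1+o(1))\,\tau^{-1}\sqrt{\bar d/n}\sim m\sqrt n/N.$$
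A nonnegative variable that is at least $1-o_P(1)$ and has mean at most $1+o(1)$ tends to $1$ in probability. This proves (9).

*Case $\bar d\le n^{5/6}$.* Realize $A=\operatorname{polar}\Gamma$, and realize $V_2$ in the same way from an independent Gaussian matrix. Let $T=\operatorname{Diag}(y)DV_2$ and $Q=\operatorname{polar}T$. The matrix $\operatorname{Diag}(y)D$ has Frobenius norm $\sqrt m$ and spectral norm $n^{o(1)}$. By (F1), with high probability,
$$|T|=\sqrt{m/n}\,\big(I+\mathcal O(n^{-1/13})\big),\qquad|\Gamma|=\sqrt m\,(I+o(1)).$$
We have $\mathcal A^*y=|\Gamma|^{-1}(\Gamma^\top Q)|T|$. The matrix $\Gamma^\top Q$ is standard Gaussian, and the nuclear norm is $\sqrt d$-Lipschitz. Hence $\|\mathcal A^*y\|_{S_1}\le(1+o_P(1))N/\sqrt n$, which gives the lower bound.

For the upper bound we reserve independent columns for a correction, as in the golfing scheme of Gross [2011]. Split $\Gamma=[\Gamma_1,\Gamma_2]$, where $\Gamma_2$ has $p_2$ columns. By the triangle inequality and (F2), $N_1:=N(p-p_2,q)\sim N$.

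Condition on $B$, and put $\Xi=\Gamma_1^\top Q$ and $Z_1=\operatorname{polar}\Xi$. Then $\Gamma_1=Q\Xi^\top+\tilde\Gamma$, where $\tilde\Gamma=(I-QQ^\top)\Gamma_1$ is independent of $\Xi$. Viewing rows as column vectors,
$$(\Gamma_1Z_1B^\top)_{ii}=Q_i^\top|\Xi|\,B_i+\tilde\Gamma_i^\top Z_1B_i .$$
Given $\Xi$, the second term is a centered Gaussian of variance at most $\|B_i\|_2^2$. The first term has mean $\frac{N_1}qQ_i^\top B_i$. It is $\sqrt2\|B_i\|_2$-Lipschitz in $\Xi$, because $\||X|-|X'|\|_F\le\sqrt2\|X-X'\|_F$ [Araki and Yamagami, 1981].

With high probability, both fluctuations are therefore $\mathcal O(\sqrt{q\log n/n})$ for all $i$. Since $Q_i=y_i|T|^{-1}B_i$ and $N_1\asymp n$, we obtain
$$\operatorname{diag}(\Gamma_1Z_1B^\top)=\frac{N_1}{\sqrt{mn}}\,(y-e),\qquad\|e\|_\infty\le n^{-1/14}.$$
The columns of $\Gamma_1$ lie in the range of $A$, so
$$\phi(y-e)\le\sqrt{mn}\,\|\Gamma_1\|/N_1=(1+o_P(1))\,m\sqrt n/N.$$

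It remains to fit $e$. The frame $\operatorname{polar}\Gamma_2$ is Haar, lies in the range of $A$ and is independent of $(B,e)$. Let $\phi_2\ge\phi$ be the corresponding gauge. By sign symmetry, we may replace $\phi_2(e)$ by $\phi_2(\epsilon\odot e)$.

Apply (7), (8) and (F6) with $p_2$ columns to the least-squares solution. Over an event of probability $1-o(1)$, the expectation of $\phi_2(\epsilon\odot e)$ is at most
$$n^{-1/14+o(1)}\,\tau^{-1}\sqrt{\bar d/n}=o(m\sqrt n/N).$$
This completes the proof of (9).

**Step 3: The true target.** Replace $U_1$ by $U_1\Theta$ for an independent Haar matrix $\Theta$. This changes neither $\phi$ nor the joint law. Condition on $(U,V)$. The coordinates of $z$ are then linear forms in $\Theta$ with Gram matrix
$$S_1=U_1U_1^\top\odot M,\qquad M=DV_1V_1^\top D^\top .$$
Since $m\le k^2$, we can write $z=S_1^{1/2}(\langle F_j,\Theta\rangle)_j$ with orthonormal $F_j$. Schur's product inequality gives $\|S_1\|\le\max_iM_{ii}\le1$. By (F5), the Wasserstein distance from $z$ to $\sqrt{k/(mn)}\,\xi$ is at most
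$$Cn^{-1/2}\Big(1+\Big\|S_1-\frac{k^2}{mn}I\Big\|_F\Big).$$

The entries of $U_1U_1^\top-\frac kmI$ and the numbers $M_{ii}-\frac kn$ have second moments $\mathcal O(1/n)$. Moreover, $M$ is independent of $U_1$, and $\|M\|_F^2\le\lambda m$. The distance is therefore $\mathcal O_P(\sqrt{\lambda/n})$.

On the event (7), $\phi$ is Lipschitz with constant $\sqrt{2/\tau}=\mathcal O(n^{1/3})$. So the conditional laws of $\phi(z)$ and $\sqrt{k/(mn)}\,\phi(\xi)$ are at Wasserstein distance $o_P(1)$.

Here $\xi$ is independent of $(U,V)$, and with high probability $y=\sqrt m\,\xi/\|\xi\|_2$ satisfies the conditions of Step 2. By (9),
$$\phi(z)=(1+o_P(1))\,\frac{\sqrt{mk}}N=\frac{1+o_P(1)}{s_k}.\qquad∎$$
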